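# SUPEREFFICIENCY OVER HYPERRECTANGLES: SHARP CONSTANTS AND A LEAST FAVORABLE LAW OF FULL SUPPORT

Claude

*Autonomous unpublished manuscript*

Consider estimation, under squared error, of a Gaussian sequence whose means satisfy $|\theta_i|\le Bi^{-r}$, with $r>1/2$ known. Brown, Low and Zhao (1997) asked whether some estimator is superefficient at every such parameter. When risks are compared through their upper limits, as they proposed, we show that the answer is no. This answer rests on rare sample sizes. There is an asymptotically minimax estimator whose risk, at *every* nonzero parameter, exceeds $1-\varepsilon$ times the minimax value only on a set of sample sizes of upper logarithmic density $O(\sqrt\varepsilon/\log(1/\varepsilon))$. This order cannot be improved.

We then identify the largest fraction $\kappa_r$ of the minimax risk that a fixed parameter can force at all large sample sizes. It is strictly less than 1, and is the value of a variational problem for a law on $[-1,1]$. Least favorable priors for a bounded normal mean have finite support. The optimal law here is supported on the whole interval and has no interior atoms. It has atoms at the endpoints if and only if $r<1$.

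## 1. Introduction.

A minimax theorem allows the worst parameter to change with the sample size. It does not say how much of the minimax risk can be incurred at one parameter, or for how many sample sizes.

Brown, Low and Zhao (1997) showed that in nonparametric problems the answer depends on the parameter space. On a Sobolev space, the ratio of the risk to the minimax value can tend to zero at every nonzero point. On the hyperrectangles $|\theta_i|\le Bi^{-r}$ it cannot. Their Theorem 7.1 gives a $\gamma>0$ such that, for each estimator, the upper limit of this ratio exceeds $\gamma$ at some point. They left open whether the sharp bound is 1, and whether an estimator can be superefficient everywhere on this space.

We settle both questions and determine how much superefficiency remains. The main observation is that a parameter which is asymptotically least favorable at sample size $n$ cannot also be so at sample size $2n$. The two requirements prescribe different empirical distributions for the same coordinates, and an empirical Bayes estimator profits from whichever one fails.

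Section 2 studies this conflict in one coordinate. Section 3 reduces fixed parameter risks to a class of deterministic curves, and Section 4 discusses earlier work.

Section 5 characterizes the sets of sample sizes along which one parameter can force the full minimax risk. The set $\{k!\}$ has this property, so the sharp bound is 1 and no estimator is superefficient everywhere. The set $\{2^k\}$ does not have it. Section 6 finds the exact order of the frequency of sample sizes at which nearly the full minimax risk can be forced.

Section 7 gives the sharp constant $\kappa_r<1$ for lower limits and for logarithmic averages of the risk. Section 8 describes the associated least favorable law, whose form changes at $r=1$.

## 2. A basic example: the bounded normal mean.

Let $\mathcal P$ be the set of probability laws on $[-1,1]$. It is compact in the weak topology. For $P\in\mathcal P$ and $\tau>0$, let

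$$Y=\tau X+W,\qquad X\sim P,\quad W\sim N(0,1)\ \text{independent}.$$

Write $f=f_{P,\tau}$ for the density of $Y$, and put $q(P)=EX^2$. The Bayes estimator of $\tau X$ and its Bayes risk are [Brown (1971)]

$$d_{P,\tau}(y)=y+\frac{f'(y)}{f(y)},\qquad b(P,\tau)=1-\int\frac{(f')^2}{f}.\tag{2.1}$$

Comparison with the estimators $Y$ and $0$ gives $b(P,\tau)\le 1\wedge\tau^2q(P)$. The function $b$ is concave in $P$, being an infimum of affine functions. It is jointly continuous, as one sees from $b=\tau^2q(P)-\int d_{P,\tau}^2f$ and $|d_{P,\tau}|\le\tau$.

By the minimax theorem, $\rho(\tau)=\max_Pb(P,\tau)$ is the minimax risk for a normal mean in $[-\tau,\tau]$, and the Bayes rule of a maximizer $Q_\tau$ is minimax. The average risk of this rule under any $P$ is at most $\rho(\tau)$. Hence

$$\Delta(P,\tau):=\rho(\tau)-b(P,\tau)\ \ge\ \int(d_{Q_\tau,\tau}-d_{P,\tau})^2f_{P,\tau}.\tag{2.2}$$

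If $\Delta(P,\tau)=0$, then $f_{P,\tau}=f_{Q_\tau,\tau}$ by (2.1), and so $P=Q_\tau$. Thus $Q_\tau$ is unique. By compactness it is continuous in $\tau$.

The second moment is enough to show that no law is least favorable at both a high and a low noise level.

**Lemma 2.1.** *Let $\eta=1/64$ and $P\in\mathcal P$.*

(i) *For $\tau$ in a compact subset of $(0,\infty)$, $\Delta(P,\tau)\ge c\,(q(P)-q(Q_\tau))^2$, where $c>0$ depends only on the subset.*

(ii) *If $\tau\le\eta$ and $q(P)\le1-\eta/2$, then $\Delta(P,\tau)\ge\eta\tau^2/4$.*

(iii) *If $\tau\ge1/\eta$ and $q(P)\ge1-\eta$, then $\Delta(P,\tau)\ge6/\tau^2$.*

**Proof.** (i) Let $g=f_{Q_\tau,\tau}$, $\sigma^2=\int y^2g$ and

$$\psi(y)=\frac1{g(y)}\int_{-\infty}^y(z^2-\sigma^2)g(z)\,dz=-\frac1{g(y)}\int_y^\infty(z^2-\sigma^2)g(z)\,dz.$$

Since $|g'(y)/g(y)+y|\le\tau$, we have $g(y+z)/g(y)\le e^{\tau|z|-z^2/2}$ whenever $yz\ge0$. Therefore $|\psi(y)|\le C(1+y^2)$. Also $\psi'+\psi g'/g=y^2-\sigma^2$. Integration by parts gives

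$$\tau^2(q(P)-q(Q_\tau))=\int(y^2-\sigma^2)f=\int\psi\Big(\frac{g'}g-\frac{f'}f\Big)f.$$

Now apply the Cauchy–Schwarz inequality and (2.2).

(ii) The uniform law on $\{-1,1\}$ has Bayes risk $\tau^2(1-E\tanh^2(\tau Y))\ge\tau^2(1-2\tau^2)$. On the other hand, $b(P,\tau)\le\tau^2(1-\eta/2)$.

(iii) The density $\cos^2(\pi x/2)$ on $[-1,1]$ has Fisher information $\pi^2$, and convolution decreases Fisher information. So $\rho(\tau)\ge1-\pi^2/\tau^2$, as in Bickel (1981).

Under $P$ we have $E(1-|X|)\le\eta$. Thus the event $\{|X|\ge1-2\eta,\ |W|\le1\}$ has probability at least $1/4$. On this event $Y$ lies in a set of length $4\eta\tau+4\le\tau/8$. Hence $\sup f\ge2/\tau$, and

$$1-b(P,\tau)\ge\Big(\int|f'|\Big)^2\ge(2\sup f)^2\ge16/\tau^2.$$

Finally, $16-\pi^2>6$. □

We also need smoothness in the noise level. Put $s=\tau^2$, $w(s)=b(P,\tau)/s$ and $V_k=E[(\tau X-d_{P,\tau}(Y))^k\mid Y]$. Guo, Wu, Shamai and Verdú (2011) proved that

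$$s^2w'(s)=-EV_2^2,\qquad s^3w''(s)=E(2V_2^3-V_3^2).$$

The error $\tau X-d_{P,\tau}(Y)$ is bounded by $2\tau$ and equals $E(W\mid Y)-W$. Its $L^6$ norm is therefore at most $C(1\wedge\tau)$. It follows that, for an absolute constant $C$,

$$\Big|\frac{\partial^k}{\partial u^k}b(P,e^u)\Big|\le C(1\wedge e^{2u}),\qquad k=0,1,2.\tag{2.3}$$

## 3. The hyperrectangle model.

We use the setting of Section 7 of Brown, Low and Zhao (1997). The observations are independent, with $Z_i\sim N(\theta_i,1/n)$ for $i\ge1$. Fix $r>1/2$ and put

$$\|\theta\|_*=\sup_ii^r|\theta_i|,\qquad\Theta(B)=\{\theta:\|\theta\|_*\le B\},\qquad\Theta=\bigcup_{B<\infty}\Theta(B).$$

All parameters below belong to $\Theta$. The normalized risk is

$$R_n(\theta,\delta_n)=n^{1-1/(2r)}E_\theta\|\delta_n-\theta\|^2.$$

Throughout, write

$$a=1/r\in(0,2),\qquad N=n^{a/2},\qquad\nu(d\tau)=a\tau^{-1-a}\,d\tau\ \text{ on }(0,\infty).$$

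The positive constants $c,C$ may change from line to line. In the statements below they depend only on $r$.

The minimax risk over a hyperrectangle is the sum of the coordinatewise minimax risks [Donoho, Liu and MacGibbon (1990)]. After normalization it equals $N^{-1}\sum_i\rho(B\sqrt n\,i^{-r})$, which converges to

$$M(B)=M_1B^a,\qquad M_1=\int\rho\,d\nu.$$

For $\theta\ne0$ and an estimator sequence $\delta=\{\delta_n\}$, define the relative risk

$$e_n(\theta,\delta)=\frac{R_n(\theta,\delta_n)}{M(\|\theta\|_*)}.\tag{3.1}$$

Brown, Low and Zhao call $\delta$ superefficient at $\theta$ if $\limsup_ne_n(\theta,\delta)<1$.

A *profile* is a measurable map $v\mapsto\Pi_v$ from $\mathbf R$ to $\mathcal P$. One should think of $\Pi_v$ as the distribution of $i^r\theta_i/B$ over the indices with $r\log i$ near $v$. Its *risk curve* is

$$F_\Pi(t)=\frac a{M_1}\int_{-\infty}^\infty b(\Pi_{t-u},e^u)\,e^{-au}\,du.\tag{3.2}$$

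Substitute $v=t-u$ and use (2.3) to differentiate under the integral. For every profile,

$$0\le F_\Pi\le1,\qquad|F_\Pi'|+|F_\Pi''|\le C.\tag{3.3}$$

Given $B>0$, put $t_n=\log(B\sqrt n)$. Another change of variables gives

$$M(B)F_\Pi(t_n)=\frac1N\int_0^\infty b(\Pi_{r\log y},B\sqrt n\,y^{-r})\,dy.\tag{3.4}$$

**Theorem 3.1.** *There is an estimator sequence $\delta^*$, depending only on $r$, with the following property. For each $B>0$ and $\theta\in\Theta(B)$ there is a profile $\Pi$, not depending on $n$, such that*

$$R_n(\theta,\delta_n^*)\le M(B)F_\Pi(t_n)+o(1).\tag{3.5}$$

*The remainder is uniform over $\Theta(B)$. In particular, $\delta^*$ is asymptotically minimax on every $\Theta(B)$.*

The estimator is a blockwise empirical Bayes rule. Its construction and the proof are in the Appendix. The next theorem shows, conversely, that every risk curve can be forced.

**Theorem 3.2.** *Let $\Pi$ be a profile and $B>0$. Consider the prior under which $\theta_i=Bi^{-r}X_i$, where the $X_i$ are independent with laws $\bar P_i=\int_i^{i+1}\Pi_{r\log y}\,dy$. For every estimator sequence $\delta$,*

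$$\liminf_{n\to\infty}\{R_n(\theta,\delta_n)-M(B)F_\Pi(t_n)\}\ge0\qquad\text{for almost every }\theta.\tag{3.6}$$

**Proof.** Truncation reduces the loss, so assume $|\delta_{n,i}|\le Bi^{-r}$. Fix $L>1$ and $\gamma>0$. The sums below run over $N/L\le i\le NL$. For these indices $\tau_i=B\sqrt n\,i^{-r}$ lies in $[BL^{-r},BL^r]$. Let

$$\ell_n=\frac1N\sum n(\delta_{n,i}-\theta_i)^2,\qquad\beta_n=\frac1N\sum b(\bar P_i,\tau_i).$$

Given the data, the summands of $\ell_n$ are independent and bounded by $4B^2L^{2r}$. Their conditional means are at least $n\operatorname{Var}(\theta_i\mid Z_i)$. These variances are themselves independent and bounded, with means $b(\bar P_i,\tau_i)$. Two applications of Hoeffding's inequality give, under the joint law of $\theta$ and the data,

$$\Pr(\ell_n<\beta_n-2\gamma)\le2e^{-c'N},$$

where $c'>0$ does not depend on $n$.

This bound is summable in $n$. Hence $P_\theta(\ell_n<\beta_n-2\gamma)\to0$ for almost every $\theta$. Since $\ell_n\ge0$ and $\beta_n$ is bounded, such a $\theta$ has $R_n(\theta,\delta_n)\ge\beta_n-2\gamma-o(1)$.

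By concavity, $b(\bar P_i,\tau_i)\ge\int_i^{i+1}b(\Pi_{r\log y},\tau_i)\,dy$. Use the uniform continuity of $b$ on compact sets for $N/L\le y\le NL$, and the bound $b\le1\wedge\tau^2$ for other $y$. Then (3.4) gives

$$\beta_n\ge M(B)F_\Pi(t_n)-C(L^{-1}+B^2L^{1-2r})-o(1).$$

Let $L\to\infty$ and $\gamma\to0$ along sequences. □

In all our applications $\limsup_nF_\Pi(t_n)>0$. Taking $\delta_n=0$ in (3.6) then shows that $\theta\ne0$ almost surely. Since $M(\|\theta\|_*)\le M(B)$, for every $\delta$ we obtain

$$e_n(\theta,\delta)\ge F_\Pi(t_n)-o(1)\qquad\text{for almost every }\theta.\tag{3.7}$$

## 4. Comments on earlier work.

In regular parametric models the minimax constant is also a fixed parameter bound, outside a null set [Le Cam (1953)]. The Sobolev example of Brown, Low and Zhao (1997) lies at the other extreme. Zhang (2005) extended it to Besov spaces with a finite secondary shape parameter, using an estimator that is also exactly asymptotically minimax. Hyperrectangles correspond to an infinite shape parameter. Cai and Low (2005) studied a different question, namely how superefficient a rate optimal estimator can be at one chosen point.

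Lower bounds at a fixed function, along a subsequence of sample sizes, appear in Birgé (1986) and in Antos, Györfi and Kohler (2000). These concern rates rather than sharp constants. Our proof that the bound 1 is sharp uses the same device of placing hard subproblems at widely separated scales. Barron and Hengartner (1998) used cumulative risks and information theory to show that sets of superefficiency are negligible. We know of no earlier determination of the sharp fixed parameter constants for hyperrectangles.

The methods of Section 3 are established ones. Theorem 3.1 is a simple version of the compound decision approach of Robbins (1951), in the blockwise form developed by Zhang (2005). Theorem 3.2 adds a concentration argument to the product prior method of Brown, Low and Zhao. Our contribution is the analysis of the curves (3.2) in Sections 5–8.

Each prior $Q_\tau$ has finite support [Ghosh (1964); see also Casella and Strawderman (1981)]. So does the law on $[-1,1]$ that maximizes mutual information at a fixed noise level [Smith (1971)]. The law of Section 8 maximizes a mixture of these criteria over all noise levels, and it behaves differently.

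## 5. Sets of sample sizes on which the minimax risk can be forced.

Call an infinite set $\mathcal N$ of positive integers *scattered* if, whenever $1<\lambda_1<\lambda_2<\infty$, only finitely many pairs $n,n'\in\mathcal N$ satisfy $\lambda_1\le n'/n\le\lambda_2$.

**Theorem 5.1.** *Let $\mathcal N$ be an infinite set of positive integers.*

(i) *If $\mathcal N$ is not scattered, then*

$$\sup_{\theta\ne0}\ \liminf_{n\in\mathcal N}e_n(\theta,\delta^*)<1.$$

(ii) *If $\mathcal N$ is scattered, then for each $B>0$ there is a prior on $\{\|\theta\|_*=B\}$ such that, for every $\delta$,*

$$\liminf_{n\in\mathcal N}e_n(\theta,\delta)\ge1\qquad\text{for almost every }\theta.$$

**Proof.** The first part rests on the following inequality, in which $G_\Pi=1-F_\Pi$.

**Lemma 5.1.** *For every profile $\Pi$, every $t\in\mathbf R$ and every $h>0$,*

$$G_\Pi(t)+G_\Pi(t+h)\ge c\,(h^2\wedge e^{-4h}).\tag{5.1}$$

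**Proof.** Write $P^u=\Pi_{t-u}$. The left side of (5.1) equals

$$\frac a{M_1}\int\big\{\Delta(P^u,e^u)+e^{-ah}\Delta(P^u,e^{u+h})\big\}e^{-au}\,du.\tag{5.2}$$

The same law appears in both terms. Let $\eta=1/64$, $u_0=\log64$ and $q^*(u)=q(Q_{e^u})$. Apply parts (ii) and (iii) of Lemma 2.1 to $P=Q_\tau$. They show that $q^*>1-\eta/2$ on $(-\infty,-u_0]$ and $q^*<1-\eta$ on $[u_0,\infty)$. Hence

$$\int_{-u_0-h}^{u_0}\{q^*(u)-q^*(u+h)\}\,du=\int_{-u_0-h}^{-u_0}q^*-\int_{u_0}^{u_0+h}q^*\ \ge\ \frac{\eta h}2.\tag{5.3}$$

Suppose first that $h\le2u_0+1$. On the range $-u_0-h\le u\le u_0$, Lemma 2.1(i) bounds the integrand in (5.2) below by

$$c\{(q(P^u)-q^*(u))^2+(q(P^u)-q^*(u+h))^2\}\ge\frac c2\,(q^*(u)-q^*(u+h))^2.$$

By (5.3) and the Cauchy–Schwarz inequality, (5.2) is at least $ch^2$.

Now suppose that $h>2u_0+1$, and let $-u_0-1\le u\le-u_0$. Then $u+h>u_0$. If $q(P^u)\le1-\eta$, apply Lemma 2.1(ii) to the first term in (5.2). Otherwise apply Lemma 2.1(iii) to the second. In either case the integrand is at least $ce^{-(2+a)h}\ge ce^{-4h}$. □

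To prove (i), take infinitely many pairs in $\mathcal N$ with $\lambda_1\le n'/n\le\lambda_2$. The differences $t_{n'}-t_n$ lie in a compact subset of $(0,\infty)$. Apply (3.5) with $B=\|\theta\|_*$, and then Lemma 5.1. Along these pairs,

$$e_n(\theta,\delta^*)+e_{n'}(\theta,\delta^*)\le2-\gamma+o(1),$$

where $\gamma>0$ depends only on $r,\lambda_1,\lambda_2$. This proves (i).

For (ii), let $s(v)$ be the point of $\{t_n:n\in\mathcal N\}$ nearest to $v$, with ties broken to the left. Put

$$\Pi_v=Q_{\exp(s(v)-v)}.\tag{5.4}$$

Fix $u$. For $n\in\mathcal N$ we have $|s(t_n-u)-t_n|\le2|u|$. Because $\mathcal N$ is scattered, this bounded difference must tend to zero. Thus $\Pi_{t_n-u}\to Q_{e^u}$, and dominated convergence gives $F_\Pi(t_n)\to1$ along $\mathcal N$. The lower bound follows from (3.7).

Applied to $\delta^*$, (3.6) gives $\limsup_nR_n(\theta,\delta_n^*)\ge M(B)$ almost surely. By Theorem 3.1 this upper limit is at most $M(\|\theta\|_*)$. Hence $\|\theta\|_*=B$ almost surely. □

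Take $\mathcal N=\{k!\}$ and recall that $\delta^*$ is asymptotically minimax. This answers the two questions of Brown, Low and Zhao.

**Corollary 5.1.** *For no $B>0$ is there an estimator sequence that is superefficient at every point of $\{\|\theta\|_*=B\}$. Moreover,*

$$\inf_\delta\ \sup_{\theta\ne0}\ \limsup_{n\to\infty}e_n(\theta,\delta)=1.\tag{5.5}$$

## 6. Global superefficiency: most sample sizes.

The sample sizes responsible for (5.5) can be counted. Let

$$H_\varepsilon(\theta,\delta)=\{n:e_n(\theta,\delta)>1-\varepsilon\}.$$

The upper density and the upper logarithmic density of a set $H$ of positive integers are

$$\operatorname{dens}H=\limsup_{k\to\infty}\frac{\#(H\cap[1,k])}k,\qquad\operatorname{logdens}H=\limsup_{k\to\infty}\frac1{\log k}\sum_{n\in H,\ n\le k}\frac1n.$$

In the next two theorems $0<\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$ depends only on $r$.

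**Theorem 6.1.** *For every $\theta\ne0$,*

$$\operatorname{dens}H_\varepsilon(\theta,\delta^*)\le C\sqrt\varepsilon,\qquad\operatorname{logdens}H_\varepsilon(\theta,\delta^*)\le\frac{C\sqrt\varepsilon}{\log(1/\varepsilon)}.$$

**Proof.** Use (3.5) with $B=\|\theta\|_*$. After finitely many elements are discarded, every $n\in H_\varepsilon$ has $G_\Pi(t_n)\le2\varepsilon$. By Lemma 5.1, the distance $h$ between two such points $t_n$ satisfies $h^2\wedge e^{-4h}\le C\varepsilon$.

Put $T=\frac15\log(1/\varepsilon)$. Choose $\varepsilon_0$ so that $T\ge1$ and $e^{-4T}>C\varepsilon$. Then $h\le T$ implies $h\le C\sqrt\varepsilon$. So the points $t_n$, $n\in H_\varepsilon$, in any interval of length $T$ are confined to a subinterval of length $C\sqrt\varepsilon$.

For fixed $l>0$,

$$\sum_{n:\ t\le t_n\le t+l}\frac1n\to2l\qquad\text{as }t\to\infty.\tag{6.1}$$

The range $n\le k$ is covered by $(\log k)/(2T)+O(1)$ intervals of length $T$. This gives the second bound. Similarly, each interval $(x/2,x]$ contains at most $C\sqrt\varepsilon\,x+1$ of the remaining elements of $H_\varepsilon$. Summing over $x=k,k/2,k/4,\dots$ gives the first bound. □

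Fix one small $\varepsilon$ and recall that $\limsup_ne_n(\theta,\delta^*)\le1$. It follows that

$$\sup_{\theta\ne0}\ \limsup_{k\to\infty}\frac1k\sum_{n\le k}e_n(\theta,\delta^*)<1.$$

Thus the conclusion of Corollary 5.1 is reversed if the risk is replaced by its running average.

Both orders in Theorem 6.1 are sharp.

**Theorem 6.2.** *For each $\varepsilon$ and $B>0$ there is a prior on $\Theta(B)$ such that, for every $\delta$ and almost every $\theta$,*

$$\operatorname{dens}H_\varepsilon(\theta,\delta)\ge c\sqrt\varepsilon,\qquad\operatorname{logdens}H_\varepsilon(\theta,\delta)\ge\frac{c\sqrt\varepsilon}{\log(1/\varepsilon)}.$$

**Proof.** Use the profile (5.4), with $s(v)$ now the multiple of $T$ nearest to $v$. For each integer $j$ we have $\Pi_{jT-u}=Q_{e^u}$ when $|u|<T/2$. Hence

$$G_\Pi(jT)\le C\int_{|u|\ge T/2}(1\wedge e^{2u})e^{-au}\,du\le Ce^{-cT}.$$

Take $T$ to be a constant multiple of $\log(1/\varepsilon)$, large enough that this is at most $\varepsilon/8$. By (3.3), for $|h|\le c\sqrt\varepsilon$,

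$$G_\Pi(jT+h)\le G_\Pi(jT+h)+G_\Pi(jT-h)\le2G_\Pi(jT)+Ch^2\le\varepsilon/2.$$

By (3.7), almost surely $H_\varepsilon(\theta,\delta)$ contains every large $n$ for which $t_n$ is within $c\sqrt\varepsilon$ of a multiple of $T$. Each such window consists of the integers in an interval $[xe^{-4c\sqrt\varepsilon},x]$, which gives the first bound. The second follows from (6.1). □

## 7. The exact fixed parameter constant.

A constant profile $\Pi_v\equiv P$ has a constant risk curve, with value

$$J(P)=\frac1{M_1}\int b(P,\tau)\,\nu(d\tau).$$

The functional $J$ is continuous on $\mathcal P$ by dominated convergence. Define

$$\kappa_r=\max_PJ(P)=\frac{\max_P\int_0^\infty b(P,\tau)\,\tau^{-1-1/r}\,d\tau}{\int_0^\infty\max_Pb(P,\tau)\,\tau^{-1-1/r}\,d\tau}.\tag{7.1}$$

Clearly $\kappa_r>0$. Lemma 5.1, applied to constant profiles, gives $\kappa_r<1$.

Let $I(P,\tau)$ be the mutual information between $X$ and $Y=\tau X+W$. It is at most $\frac12\log(1+\tau^2\operatorname{Var}X)$. The identity of Guo, Shamai and Verdú (2005) states that $\partial I/\partial\tau=b(P,\tau)/\tau$. Since $0<a<2$, integration by parts produces no boundary terms, and

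$$J(P)=\frac a{M_1}\int I(P,\tau)\,\nu(d\tau).\tag{7.2}$$

Up to an additive constant, $I(P,\tau)$ is the entropy of $f_{P,\tau}$. The map $P\mapsto f_{P,\tau}$ is affine and one-to-one. So $J$ is strictly concave and has a unique maximizer $P^*$, which is therefore symmetric.

**Theorem 7.1.** *For every $\theta\ne0$,*

$$\limsup_{k\to\infty}\frac1{\log k}\sum_{n\le k}\frac{e_n(\theta,\delta^*)}n\le\kappa_r.\tag{7.3}$$

*If these averages converge to $\kappa_r$, then the distribution that gives weight proportional to $1/i$ to the point $i^r\theta_i/\|\theta\|_*$, $i\le k$, converges weakly to $P^*$.*

**Proof.** Let $\Pi$ be the profile of Theorem 3.1 for $B=\|\theta\|_*$, and put $\bar\Pi_T=T^{-1}\int_0^T\Pi_v\,dv$. For each $u$, concavity gives

$$\int_0^Tb(\Pi_{t-u},e^u)\,dt\le\int_0^Tb(\Pi_v,e^u)\,dv+|u|(1\wedge e^{2u})\le Tb(\bar\Pi_T,e^u)+|u|(1\wedge e^{2u}).$$

Integrating against $(a/M_1)e^{-au}\,du$ yields

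$$\int_0^TF_\Pi\le TJ(\bar\Pi_T)+C.$$

Take $T=\frac12\log k$. Since $t_{n+1}-t_n=1/(2n)+O(n^{-2})$, (3.3) shows that $\sum_{n\le k}F_\Pi(t_n)/n=2\int_0^TF_\Pi+O(1)$. By (3.5), the average in (7.3) is at most $J(\bar\Pi_T)+o(1)$. This proves (7.3).

If the averages converge to $\kappa_r$, then $J(\bar\Pi_T)\to\kappa_r$. Compactness and uniqueness give $\bar\Pi_T\to P^*$. The profile is defined in (A.1). Apart from a last incomplete block of negligible weight, $\bar\Pi_T$ gives weight $(1+o(1))/(aTi)$ to the point $(1+o(1))\,i^r\theta_i/B$ for each $i\le e^{aT}$. Both $o(1)$ terms vanish as $i\to\infty$. The second assertion follows. □

The converse holds without averaging and without passing to a subsequence.

**Theorem 7.2.** *Let $B>0$ and $\theta_i=Bi^{-r}X_i$, where the $X_i$ are independent with law $P^*$. For every $\delta$, almost surely $\liminf_ne_n(\theta,\delta)\ge\kappa_r$. Consequently,*

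$$\inf_\delta\sup_{\theta\ne0}\liminf_{n\to\infty}e_n(\theta,\delta)=\inf_\delta\sup_{\theta\ne0}\limsup_{k\to\infty}\frac1{\log k}\sum_{n\le k}\frac{e_n(\theta,\delta)}n=\kappa_r.\tag{7.4}$$

**Proof.** Apply (3.7) to the constant profile $P^*$. This proves the first assertion and shows that the first quantity in (7.4) is at least $\kappa_r$. The first quantity is at most the second, and the second is at most $\kappa_r$ by Theorem 7.1. □

The single sequence $\delta^*$ attains the infima in (5.5) and (7.4).

## 8. A least favorable law with full support.

By Theorem 7.1, the law $P^*$ describes the coordinates of every parameter that forces the fraction $\kappa_r$ on $\delta^*$ at all large sample sizes. We now determine its support and its atoms.

**Theorem 8.1.** *For every $r>1/2$, the support of $P^*$ is $[-1,1]$, and $P^*$ has no atom in $(-1,1)$. It has atoms at $\pm1$ if and only if $r<1$.*

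**Proof.** We begin with the usual optimality condition for mutual information. Let $D_\tau(x)$ be the Kullback–Leibler divergence $D(N(\tau x,1)\,\|\,f_{P^*,\tau})$, and put

$$U(x)=\int D_\tau(x)\,\nu(d\tau),\qquad U^*=\int I(P^*,\tau)\,\nu(d\tau)=\int U\,dP^*<\infty.$$

Fix $x\in[-1,1]$. Let $P_\alpha$ be the mixture of $P^*$ and the unit mass at $x$, with weights $1-\alpha$ and $\alpha$. Then

$$I(P_\alpha,\tau)\ge(1-\alpha)I(P^*,\tau)+\alpha D(N(\tau x,1)\,\|\,f_{P_\alpha,\tau}).$$

Indeed, the two sides differ by $(1-\alpha)D(f_{P^*,\tau}\|f_{P_\alpha,\tau})$. By (7.2) and the optimality of $P^*$, the last divergence in the display has $\nu$-integral at most $U^*$. Let $\alpha\to0$, and use lower semicontinuity of the divergence and Fatou's lemma. Since $\int U\,dP^*=U^*$, we obtain

$$U\le U^*\text{ on }[-1,1],\text{ with equality at every atom of }P^*.\tag{8.1}$$

*The support.* Suppose that $x\in[-1,1]$ is at distance $h>0$ from the support. Let $\varphi$ be the standard normal density. Then $f_{P^*,\tau}(\tau x+W)\le\varphi((\tau h-|W|)_+)$, and so

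$$D_\tau(x)\ge\tfrac12E(\tau h-|W|)_+^2-\tfrac12.$$

This grows like $\tau^2$, and $\int_1^\infty\tau^2\,d\nu=\infty$. Hence $U(x)=\infty$, contrary to (8.1).

*Absence of atoms.* Suppose that $P^*$ has an atom of mass $p$ at $x_0$. With $v=\tau(x-x_0)$, define

$$\Lambda_\tau(y)=\log\int e^{vy-v^2/2}\,P^*(dx),\qquad\bar\Lambda_\tau(s)=E\Lambda_\tau(s+W).$$

The function $\Lambda_\tau$ is convex, and $\log p\le\Lambda_\tau(y)\le y^2/2$. It follows that

$$|\Lambda_\tau'(y)|\le C(1+|y|),\tag{8.2}$$

where $C$ depends on $p$ but not on $\tau$. Thus $\bar\Lambda_\tau'(s)=E\Lambda_\tau'(s+W)$ and $\bar\Lambda_\tau''(s)=E[W\Lambda_\tau'(s+W)]$ are bounded for $|s|\le1$, uniformly in $\tau$. Dominated convergence gives $\Lambda_\tau(y)\to\log p$, and then $\bar\Lambda_\tau(s)\to\log p$, as $\tau\to\infty$.

Since $f_{P^*,\tau}(\tau x_0+y)=\varphi(y)e^{\Lambda_\tau(y)}$, we have $D_\tau(x_0+s/\tau)=s^2/2-\bar\Lambda_\tau(s)$. Put

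$$A_\tau(s)=D_\tau(x_0+s/\tau)-D_\tau(x_0)=\frac{s^2}2-\bar\Lambda_\tau(s)+\bar\Lambda_\tau(0).$$

Then $A_\tau(s)\to s^2/2$ as $\tau\to\infty$. Also $A_\tau(s)\ge-D_\tau(x_0)\ge\log p$. Together with the derivative bounds, this gives, for $s>0$,

$$A_\tau(s)\ge-C(1\wedge s),\qquad A_\tau(s)+A_\tau(-s)\ge-C(1\wedge s^2).\tag{8.3}$$

If $h>0$ and $x_0\pm h\in[-1,1]$, then (8.1) and the substitution $s=\tau h$ give

$$0\ge h^{-a}\{U(x_0\pm h)-U(x_0)\}=\int_0^\infty A_{s/h}(\pm s)\,\nu(ds).\tag{8.4}$$

For an interior atom, add the two inequalities (8.4) and let $h\to0$. The function $1\wedge s^2$ is $\nu$-integrable, so (8.3) allows the use of Fatou's lemma. It yields $0\ge\int s^2\,d\nu=\infty$, a contradiction.

For an endpoint atom we may take $x_0=-1$, by symmetry. If $r>1$, then $1\wedge s$ is $\nu$-integrable, and the same argument applies with the plus sign alone. The borderline case $r=1$ is treated in the Appendix.

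*Presence of atoms.* Let $r<1$, so that $a>1$, and suppose that $P^*\{1\}=0$. We show that moving the mass near 1 to the point 1 increases $J$.

The numbers $p_j=P^*[1-2^{-j},1]$ are positive, because the support is full, and they tend to zero. Hence $\sum_j(1-p_{j+1}/p_j)=\infty$, and $1-p_{j+1}/p_j\ge j^{-2}$ for infinitely many $j$. Take a large such $j$. With $X\sim P^*$, put

$$h=2^{-j},\qquad\xi=1\{X\ge1-h\},\qquad\mu=E(1-X\mid\xi=1)\ge\frac h{2j^2}.$$

Let $X'=1$ when $\xi=1$, and $X'=X$ otherwise. Let $Y'=\tau X'+W$. The indicator $\xi$ is a function of $X$ and also of $X'$. The chain rule for mutual information gives

$$I(X';Y')-I(X;Y)=I(\xi;Y')-I(\xi;Y)-p_jI(X;Y\mid\xi=1).\tag{8.5}$$

Since $\operatorname{Var}(X\mid\xi=1)\le\mu h$,

$$\int I(X;Y\mid\xi=1)\,d\nu\le\frac12\int\log(1+\tau^2\mu h)\,d\nu=C(\mu h)^{a/2}.\tag{8.6}$$

Next let $g(y)=\log\Pr(\xi=1\mid Y=y)$. The conditional entropy of $\xi$ given $Y'$ is at most the expected logarithmic loss of the posterior $\Pr(\xi=\cdot\mid Y=y)$, evaluated at $y=Y'$. As $Y'=Y$ when $\xi=0$, this gives

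$$I(\xi;Y')-I(\xi;Y)\ge p_jE[g(\tau+W)-g(\tau X+W)\mid\xi=1].\tag{8.7}$$

Moreover,

$$g'(y)=\tau\{E(X\mid Y=y,\xi=1)-E(X\mid Y=y)\}\ge0.$$

So the right side of (8.7) is nonnegative for every $\tau$.

On the compact set $1\le\tau\le2$, $|y|\le3$, the posterior mean $E(X\mid Y=y)$ is bounded away from 1, while $E(X\mid Y=y,\xi=1)\ge1-h$. Hence $g'\ge c$ on this set for all large $j$. Restricting to $|W|\le1$, we see that the right side of (8.7) is at least $cp_j\mu$ when $1\le\tau\le2$.

By (7.2) and (8.5)–(8.7), replacing $P^*$ by the law of $X'$ changes $J$ by at least

$$p_j\{c\mu-C(\mu h)^{a/2}\}.$$

But $(\mu h)^{a/2}/\mu=h^{a-1}(h/\mu)^{1-a/2}\le2j^2\,2^{-j(a-1)}\to0$. The change is therefore positive for large $j$, which contradicts the optimality of $P^*$. □

We have no closed form for $\kappa_r$ or $P^*$, and we do not know whether $P^*$ is absolutely continuous on $(-1,1)$.

## APPENDIX

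**Proof of Theorem 3.1.** Let $d_1(y)=0$ and $d_2(y)=y$. Let $d_3,d_4,\dots$ list the rules $d_{P,\tau}$ as $(P,\tau)$ runs through a countable dense subset of $\mathcal P\times(0,\infty)$. These rules satisfy $|d_{P,\tau}|\le\tau$ and $0\le d_{P,\tau}'\le\tau^2$. By inserting copies of $d_1$, we may assume that $|d_k|\le k$ and $|d_k'|\le k$ for $k\ge3$.

In the notation of Section 2, put

$$b_K(P,\tau)=\min_{k\le K}E(d_k(Y)-\tau X)^2,\qquad K\ge2.$$

Each $b_K$ is continuous and at most $1\wedge\tau^2$. Along a convergent sequence of pairs $(P,\tau)$, the Bayes rules converge pointwise and boundedly. Hence $b_K\downarrow b$. By Dini's theorem, the convergence is uniform on compact sets.

Divide the indices into blocks $\mathcal B_j=\{i:j^2\le i<(j+1)^2\}$, $j\ge1$. Put $\delta_1^*=\delta_2^*=0$. For $n\ge3$, let $K=\lceil\log n\rceil$ and $Y_i=\sqrt nZ_i$, and define

$$\delta_{n,i}^*=n^{-1/2}d_{\hat k(j)}(Y_i),\qquad i\in\mathcal B_j.$$

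Here $\hat k(j)=2$ if $j^2<N/K$, and $\hat k(j)=1$ if $j^2>NK$. In the remaining blocks, $\hat k(j)$ is the first minimizer over $k\le K$ of the unbiased risk estimate of Stein (1981),

$$S_k=\sum_{i\in\mathcal B_j}\{(d_k(Y_i)-Y_i)^2+2d_k'(Y_i)-1\}.$$

Let $\theta\in\Theta(B)$. Let $P_j\in\mathcal P$ be the empirical distribution of the numbers $j^{2r}\theta_i/B$, $i\in\mathcal B_j$. Define

$$\Pi_v=P_j\quad\text{if }j^2\le e^{av}<(j+1)^2,\qquad\Pi_v=P_1\quad\text{if }v<0.\tag{A.1}$$

All the following estimates are uniform over $\Theta(B)$. The blocks with $j^2<N/K$ or $j^2>NK$ contribute at most $C(K^{-1}+B^2K^{1-2r})=o(1)$ to $R_n$.

Consider one of the remaining blocks. Put $\tau_j=B\sqrt n\,j^{-2r}$, $\mu_i=\sqrt n\,\theta_i$ and $W_i=Y_i-\mu_i$. Note that $|\mu_i|\le\tau_j\le BK^r$. The loss $\ell_k=\sum_{i\in\mathcal B_j}(d_k(Y_i)-\mu_i)^2$ satisfies

$$\ell_k-S_k=\sum_{i\in\mathcal B_j}\{2W_i(d_k(Y_i)-\mu_i)-2d_k'(Y_i)+1-W_i^2\}.$$

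The summands are independent. They have mean zero by Stein's identity, and standard deviation at most $C(K+BK^r)$. Therefore

$$E\ell_{\hat k}\le\min_{k\le K}ES_k+\sum_{k\le K}E|\ell_k-S_k|\le(2j+1)b_K(P_j,\tau_j)+CK(K+BK^r)\sqrt j.$$

The last terms, summed over $j\le\sqrt{NK}$, total at most $CK(K+BK^r)(NK)^{3/4}=o(N)$. Thus

$$R_n(\theta,\delta_n^*)\le\frac1N\sum_{j\ge1}(2j+1)b_K(P_j,\tau_j)+o(1).$$

Fix $L>1$. The terms with $j^2\notin[N/L,NL]$ contribute at most $C(L^{-1}+B^2L^{1-2r})+o(1)$. For the other terms, $\tau_j$ stays in a compact set and $(j+1)^2/j^2\to1$ uniformly. By the uniform convergence of $b_K$ and the uniform continuity of $b$,

$$(2j+1)b_K(P_j,\tau_j)=\int_{j^2}^{(j+1)^2}\{b(\Pi_{r\log y},B\sqrt n\,y^{-r})+o(1)\}\,dy$$

uniformly over these $j$. Sum, compare with (3.4), and let $L\to\infty$. This proves (3.5). □

**Proof of Theorem 8.1 for endpoint atoms when $r=1$.** Suppose that $P^*$ has an atom of mass $p$ at $x_0=-1$. Now $v=\tau(x+1)\in[0,2\tau]$, so

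$$0\le\Lambda_\tau'(y)\le2\tau\wedge\frac1p\int ve^{vy-v^2/2}\,P^*(dx).\tag{A.2}$$

Define the nondecreasing function $\Gamma(y)=\int_0^\infty\Lambda_\tau'(y)\,d\tau/\tau$. Split this integral at $\tau=y^2$, and use one of the two bounds in (A.2) on each part. This gives

$$\Gamma(y)\le2y^2+\frac{e^{y^2/2}}p\int_{(-1,1]}\int_{y^2(x+1)}^\infty e^{-(v-y)^2/2}\,dv\,P^*(dx).$$

The inner integral is bounded. For each $x>-1$ it tends to zero as $y\to\infty$. Hence

$$\Gamma(y)\varphi(y)\text{ is bounded, and tends to }0\text{ as }y\to\infty.\tag{A.3}$$

Let $S$ be large and put $T=e^{3S^2}$. Let $\Gamma_T$ be defined as $\Gamma$ was, but with $\tau$ restricted to $(0,e^T]$. By (8.2) and (A.2),

$$\Gamma_T(y)\le\Gamma(y)\wedge CT(1+|y|).\tag{A.4}$$

Since $r=1$, we have $\nu(ds)=s^{-2}ds$. Convexity gives $A_\tau(s)\ge s^2/2-s\bar\Lambda_\tau'(s)$. Use this bound in (8.4) for $s\le S$, and use $A_\tau(s)\ge\log p$ for $s>S$. For every $0<h\le1$ we obtain

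$$\frac S2+\frac{\log p}S\le\int_0^S\bar\Lambda_{s/h}'(s)\,\frac{ds}s.$$

Average over $h=e^{-z}$, with $z$ uniform on $[0,T/2]$. Then $s/h\le e^T$ throughout. Split the integral at $s=1/S$, and recall that $\bar\Lambda_\tau'$ is nonnegative and nondecreasing. The result is

$$\frac S2+\frac{\log p}S\le E\Gamma_T(S^{-1}+W)+\frac{4\log S}T\,E\Gamma_T(S+W).\tag{A.5}$$

For the second expectation, separate the events $W\le S$ and $W>S$. By (A.3) and (A.4), it is at most $Ce^{2S^2}+CTe^{-S^2/2}$. So the last term of (A.5) tends to zero as $S\to\infty$.

For the first expectation, note that $\varphi(y-S^{-1})\le e^3\varphi(y)$ when $0\le y\le3S$. By (A.4),

$$E\Gamma_T(S^{-1}+W)\le\Gamma(0)+e^3\int_0^{3S}\Gamma(y)\varphi(y)\,dy+CTe^{-9S^2/2}.$$

This is $o(S)$ by (A.3). Thus (A.5) gives $S/2\le o(S)$, a contradiction. By symmetry there is no atom at 1 either. □
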